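# Hidden replica symmetry breaking in diluted spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mézard–Parisi reproducibility hypothesis says that the multioverlaps of a diluted spin glass are determined by the pairwise overlaps. Panchenko proved an approximate form of it for models containing a diluted REM perturbation of fixed positive strength. We show that without this perturbation the hypothesis can be false. We add rare clauses of one explicit type to the diluted $p$-spin model, with even $p\ge4$, at large connectivity and low temperature. In the resulting Ising model, no asymptotic Gibbs measure that satisfies the Ghirlanda–Guerra identities, the cavity equations and the cavity lower bound is reproducible. In the other direction, suppose that a clause can bias a single spin, as in random $K$-sat. Then every solution of the Ghirlanda–Guerra identities and the cavity equations is reproducible in Panchenko's sense, with no REM perturbation.

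## 1. Introduction

In Parisi's description of a spin glass, the overlap of two states gives their relative position on an ultrametric tree. The cavity fields of a diluted model depend on all multioverlaps, so the approach of Mézard and Parisi [9] needs a further hypothesis, called reproducibility: multioverlaps are functions of the pairwise overlaps. It is closely related to the principle of overlap equivalence [18].

Reproducibility was proved for most $1$-RSB measures of the diluted $p$-spin model in [12]. The case of zero external field and smallest overlap zero was left unresolved there. Finite-RSB measures of perturbed models were treated in [13]. The finite-RSB assumption was removed in [14], which led to the Mézard–Parisi formula. The structural theorem of [14] concerns a model with an extensive diluted REM perturbation of strength $\epsilon>0$. The limit $\epsilon\downarrow0$ is taken only for the free energy.

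Panchenko later showed [16] that a perturbation of vanishing cost already makes the spin distribution a limit of Mézard–Parisi trials. He also observed that a trial may have levels that the overlap does not separate, and that the identities used in [16] cannot exclude them. These examples are trials. It was not known whether the equilibrium of a diluted Ising model can have such hidden levels.

We therefore ask whether reproducibility belongs to the model or to the perturbation. The answer depends on the clause law. Our main result is a model in which reproducibility fails, although it holds there for every $\epsilon>0$. States with overlap exactly zero are organized further, according to which groups of spins are locked together. We then prove that reproducibility holds at $\epsilon=0$ whenever the clauses can bias a single spin. We do not decide the question for the pure $p$-spin models in zero field.

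**Some related work.** Whether several order parameters break replica symmetry together has been studied for multi-species and vector spin glasses [2, 3], where these parameters are built into the model. Here there is one species of Ising spins. We use the interpolation of Franz and Leone [5, 17] and a Gaussian comparison in the manner of Guerra and Toninelli [7]. The local spin flips in Section 4 are in the spirit of Elitzur's theorem [4]. The positive result uses the induction of [14], with new tests in place of the REM clauses, and a reconstruction argument of Kelly [8].

## 2. Models and main results

### 2.1. Asymptotic Gibbs measures

We use the models of [14]. There are $\operatorname{Pois}(\lambda N)$ clauses on $N$ Ising spins. Each is an independent copy of a random function $\theta:\{-1,+1\}^K\to\mathbb R$, evaluated at independent uniform sites. The law of $\theta$ is invariant under permutations of its inputs, and $\max|\theta|$ has all exponential moments. Let $F_N$ be the mean free energy per spin and $\bar F=\limsup F_N$.

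An asymptotic Gibbs measure $G$ is a random measure on magnetization profiles $m:[0,1]\to[-1,1]$. It generates spins $\sigma_i^\ell$ with means $m^\ell(v_i)$, where the $m^\ell$ are sampled from $G$ and the $v_i$ are independent and uniform. We identify $G$ with the law of this array and use weak convergence. Multioverlaps are
$$R_S=\int\prod_{\ell\in S}m^\ell(v)\,dv,$$
and $\zeta$ is the law of the overlap $R_{12}$.

A *factor* is a positive function of finitely many spins. Unless stated otherwise, its inputs are fresh sites. Put $\varphi(f)=\mathbb E\log\langle f\rangle$. To *attach* a factor $F(\varsigma;\sigma_1,\dots,\sigma_d)$ means to introduce a new spin $\varsigma$ and reweight the measure by $F$. The cavity factor is
$$\Psi(\varsigma)=\prod_{a\le\operatorname{Pois}(\lambda K)}e^{\theta_a(\sigma_{a,1},\dots,\sigma_{a,K-1},\varsigma)}.$$

The *cavity equations* say the following. After independent copies of $\Psi$ are attached, the new spins and the untouched spins together form an array with the original law. The equations can be iterated by replacing some inputs of $\Psi$ with cavity sites.

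Let $\mathcal G_0$ be the class of laws satisfying the cavity equations and the Ghirlanda–Guerra identities for spins, both as in [14, Section 3.3] with $\epsilon=0$. Call $G\in\mathcal G_0$ an *equilibrium law* if
$$\mathcal P(G):=\varphi\Big(\sum_\varsigma\Psi(\varsigma)\Big)-\varphi\Big(\prod_{a\le\operatorname{Pois}(\lambda(K-1))}e^{\theta_a}\Big)\le\bar F.$$
The cavity method produces laws of this kind as limits of Gibbs measures, after regularizations with vanishing free energy per spin [10, 13, 15].

### 2.2. Trials and reproducibility

A *trial* $\tau$ consists of a Ruelle probability cascade (RPC) $(V_\alpha)_{\alpha\in\mathbb N^r}$ with parameters $0<\zeta_0<\dots<\zeta_{r-1}<1$, and magnetizations
$$m_\alpha^i=h\big((Z_\gamma^i)_{\gamma\preceq\alpha}\big).$$
The $Z_\gamma^i$ are independent uniform variables, and the root is included. Two replicas that separate at depth $j$ have a deterministic overlap $q_j$, with $0\le q_0\le\dots\le q_r$. These numbers are the *levels* of $\tau$, and $\zeta_\tau$ is its overlap law. Let $\mathcal S$ be the closure of the set of mixtures of trials.

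By the invariance property of the RPC [11, Theorem 4.4], reweighting a trial by a factor on fresh sites does not change the joint law of the replica genealogy and the other spins. In particular, $\varphi$ is additive over factors on disjoint sites. The invariance of the spin law and the additivity extend to $\mathcal S$.

We recall the definition of reproducibility in [14, Section 4]. A *cut* divides the overlap range into bins $I_0,\dots,I_r$ of positive $\zeta$-mass. Its error is $\delta=\max_j\operatorname{diam}(I_j\cap\operatorname{supp}\zeta)$. The resulting clusters have RPC weights. Their barycenters $b_\alpha$ are represented by site variables $Z_\gamma^i$ and by state variables $U_\gamma$ common to all sites. With $M_{\boldsymbol\alpha}=\int\prod_{\ell\le k}b_{\alpha_\ell}$, the defect is
$$D_k=\mathbb E\sum_{\boldsymbol\alpha}V_{\alpha_1}\cdots V_{\alpha_k}\big(M_{\boldsymbol\alpha}-\mathbb E[M_{\boldsymbol\alpha}\mid U_*]\big)^2.$$
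We call $G$ *reproducible* along a sequence of cuts with $\delta\to0$ if $D_k\to0$ for every $k$. A law whose overlap is constant is a mixture of trials with $r=0$ and counts as reproducible.

Suppose that every multioverlap is a measurable function of the overlaps of its replicas. Then $G$ is reproducible: approximate this function by a continuous one, and use that states are within $\sqrt\delta$ of their barycenters in $L^2$.

We also use [14, Proposition 4.3], whose proof needs only the Ghirlanda–Guerra identities. *A reproducible $G$ is a limit of mixtures of trials, one mixture for each cut.* In these trials, $q_j$ lies in the convex hull of $I_j\cap\operatorname{supp}\zeta$, because it is a conditional mean of scalar products of barycenters.

### 2.3. A model with hidden levels

Fix an even $p\ge4$ and $\beta>\sqrt{2\log2}$. The model has two types of clauses.

The first type has Boltzmann factor $1+t\varepsilon\sigma_1\cdots\sigma_p$, where $\varepsilon$ is a symmetric sign and $0<t<1$. Its density is $\lambda_1=\beta^2/t^2$.

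For the second type, fix an integer $s\ge2$ and $b\in(0,1)$. A *block* $B$ is the function of $s$ spins that equals $1$ if they all agree and $b$ otherwise. Given $Q$ *colors* and an integer $L$, put $K=sQL$ and
$$\psi=\sum_{c=1}^Qf_c,\qquad f_c=\prod_{j=1}^LB_{c,j},\tag{2.1}$$
where the $QL$ blocks use disjoint inputs. The density of these clauses is $\lambda_2=\rho/K$, so $\rho$ is the mean number of them at a site. We parametrize it by
$$\rho=\frac{Q\Lambda}{sL},\qquad\text{so that}\qquad K\rho=Q^2\Lambda.\tag{2.2}$$
Pad the first type with ignored inputs, and permute the inputs of each clause at random. This gives a model as in Section 2.1, with bounded clauses and $\lambda=\lambda_1+\lambda_2$.

**Theorem 2.1 (Hidden levels).** *Given $p$ and $\beta$ as above, there exist $\bar q>0$ and $s,b,Q,\Lambda$ such that the following holds for all large $L$ and all $t\le t(L)$.*

*(a) No equilibrium law is reproducible along any sequence of cuts with $\delta\to0$. In particular, every equilibrium law has a multioverlap that is not a function of the pairwise overlaps of its replicas.*

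*(b) Equilibrium laws in $\mathcal S$ exist. Each of them satisfies*
$$0<\zeta(\{0\})<1,\qquad\zeta\big((0,2\bar q)\big)=0,$$
*and is not a limit of mixtures of trials that have at most one level below $\bar q$.*

Part (b) locates the failure: the atom of the overlap at zero contains more than one level of the tree. Since $\rho\to0$ as $L\to\infty$, the new clauses can touch an arbitrarily small fraction of the sites.

### 2.4. Biased clauses

**Theorem 2.2 (A bias restores reproducibility).** *Suppose that, with positive probability, $\sum_{\sigma_2,\dots,\sigma_K}e^{\theta(\sigma)}$ depends on $\sigma_1$. Then every $G\in\mathcal G_0$ is reproducible along every sequence of cuts with $\delta\to0$.*

The hypothesis holds for random $K$-sat at all $K\ge2$ and all positive inverse temperatures. It also holds for any clause law after a positive proportion of biased clauses is mixed in.

## 3. Outline of the proof

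The clauses $\psi$ are unchanged when a connected component of blocks is flipped, and these components are finite. Only the weak $p$-spin clauses can then transmit a small overlap, and they contract it. Section 4 deduces that all small overlaps are exactly zero.

A reproducible law would therefore have a single level at overlap zero. Averaging over this level turns each clause $\psi$ into an effective spin with $Q$ values, its color. Two colors repel each other if their blocks share a site (Section 5). Having a single level at zero means treating these effective spins as replica symmetric.

Section 6 bounds the true gain from optimizing the colors by about $\sqrt{\Lambda\log Q}$ per clause, in units of the repulsion. Section 7 shows that the replica-symmetric cavity functional assigns them about $\sqrt{2\Lambda\log Q}$. This contradicts $\mathcal P(G)\le\bar F$, as shown in Section 8. Theorem 2.2 is proved in Section 9.

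Sections 4–8 concern the model of Section 2.3. For laws in $\mathcal S$, we may delete from $\Psi$ the clauses that ignore the new spin. Write $\psi_a(\varsigma)$ for a copy of $\psi$ with $\varsigma$ in a block of color $1$. Then
$$\Psi(\varsigma)=A(\varsigma)\prod_{a\le\operatorname{Pois}(\rho)}\psi_a(\varsigma),\qquad A(\varsigma)=\prod_{a\le\operatorname{Pois}(p\lambda_1)}(1+t\varepsilon_a\varsigma\sigma_{a,1}\cdots\sigma_{a,p-1}).$$
By additivity,
$$\mathcal P=\varphi\Big(\sum_\varsigma\Psi\Big)-(\rho-\lambda_2)\varphi(\psi)-\mathsf C,\qquad\mathsf C=(p-1)\lambda_1\varphi(1+t\varepsilon\sigma_1\cdots\sigma_p).\tag{3.1}$$

## 4. The overlap gap

**Proposition 4.1.** *There exist $\bar q,t_0>0$, depending only on $p$ and $\beta$, with the following property. If $t\le t_0$ and $s\rho\le1/2$, then every $G\in\mathcal S$ satisfying the cavity equations has $\zeta((0,2\bar q))=0$.*

*Proof.* Choose $\hat q\in[2\bar q,3\bar q]$ that is not an atom of $\zeta$. Group replicas into clusters by the relation $R_{\ell\ell'}\ge\hat q$. Call a set of replicas *unpaired* if it meets some cluster in an odd number of elements. For even $k$, put
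$$u_k=\mathbb E\big\langle|R_{1\dots k}|\,\mathbf 1\{\{1,\dots,k\}\text{ is unpaired}\}\big\rangle.$$

*A finite tree of cavity sites.* Replace one site by a cavity site $\varsigma$. Whenever a replaced site receives a clause $\psi$, also replace the other $s-1$ sites of its block. This branching process has mean size at most $2$. By the iterated cavity equations, $\varsigma$ is distributed as an ordinary site under $G$. Flipping all replaced spins preserves every clause $\psi$ in the tree.

Attach this tree to a trial. Let $|f|\le1$ be a continuous function of the multioverlaps of the first $k$ replicas that vanishes unless they are unpaired. Put $O=f\,\varsigma^1\cdots\varsigma^k$.

*A symmetric system.* Give each $p$-spin clause of the tree an extra input of its own. Its spin is a symmetric sign, constant on clusters and independent between clusters. If $q_r<\hat q$, clusters are single replicas and this input has magnetization zero.

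In the modified system, $\mathbb E\langle O\rangle=0$. Indeed, take a cluster that contains an odd number of the $k$ replicas. Reversing the extra signs and the replaced spins in that cluster preserves all weights and reverses $O$.

*Removing the extra signs.* Remove them one clause at a time. Let $x$ be the product of the spins of that clause, and let $\langle\cdot\rangle'$ include all the other clauses. Expand
$$\frac{\langle O\prod_{\ell\le k}(1+t\varepsilon x^\ell)\rangle'}{(\langle1+t\varepsilon x\rangle')^k}$$
in powers of $t$. Odd powers vanish on average. The terms of order $n$ involve sets $S$ of $n$ replicas. Their total absolute coefficient is
$$[z^n]\Big(\frac{1+z}{1-z}\Big)^k\le2^n3^k.$$
Averaging over the fresh inputs of the clause gives $R_S^{p-1}$. The extra sign multiplies this by the indicator that $S$ is not unpaired.

The genealogy has its original law under $\mathbb E\langle\cdot\rangle'$. So the two versions of a term differ by at most the value of $u_n$ for the trial. For $n=2$ we gain a further factor $\hat q^{p-2}$. The tree has on average at most $2p\beta^2/t^2$ clauses of the first type, and hence
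$$|\mathbb E\langle O\rangle|\le2p\beta^23^k\Big(4\hat q^{p-2}u_2+\sum_{n\ge4\text{ even}}2^nt^{n-2}u_n\Big).$$

This inequality passes to mixtures and then to $G$, for which the left side is $|\mathbb E\langle fR_{1\dots k}\rangle|$. Take the supremum over $f$. With $U=\sup_k3^{-k}u_k\le1$, we get
$$U\le2p\beta^2\Big(36\hat q^{p-2}+\sum_{n\ge4}6^nt^{n-2}\Big)U.$$
For small $\bar q$ and $t_0$ this forces $U=0$. In particular $u_2=0$, which is the claim. ∎

## 5. The first level of a trial

### 5.1. Gaussian fields

Put $\xi(q)=\beta^2q^p$. Let $h_\alpha$ be a centered Gaussian field with covariance $\xi'(q_{\alpha\wedge\alpha'})$.

**Lemma 5.1.** *Suppose that $A(\varsigma)$ occurs as an independent factor in an expected log partition function built on a trial. Replacing it by $\exp(\varsigma h_\alpha-\xi'(q_r)/2)$ changes the value by $O(t^2)$. If $r\ge1$ and the covariance at depth $0$ is set to zero, the change is $O(t^2+q_0)$. The constants depend only on $p$ and $\beta$.*

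*Proof.* Decrease the intensity of the clauses in $A$ linearly, while increasing the covariance of $h$ linearly. Expanding the logarithm and integrating by parts gives the derivative
$$\tfrac12\mathbb E\big\langle\varsigma^1\varsigma^2\big(\xi'(q_{\alpha^1\wedge\alpha^2})-\operatorname{Cov}(h_{\alpha^1},h_{\alpha^2})\big)\big\rangle+O(\lambda_1t^4).\qquad∎$$

Let $S_0=\varphi(\sum_\varsigma A(\varsigma))$, and let $\mathscr P$ be the Parisi functional of the Gaussian model with covariance $\xi$. Since $\mathsf C=-\frac{p-1}2\int\xi\,d\zeta_\tau+O(t^2)$, the lemma gives, uniformly over trials,
$$S_0-\mathsf C=\mathscr P(\zeta_\tau)-\beta^2/2+O(t^2).\tag{5.1}$$
Every finitely supported law on $[0,1]$ is some $\zeta_\tau$: use a martingale with values $\pm\sqrt{q_j}$.

The functional $\mathscr P$ is weakly continuous [6], and its minimizers have $0$ in their support [1]. Its minimum is the Gaussian free energy [19], which is at most
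$$\beta\sqrt{2\log2}<\log2+\beta^2/2=\mathscr P(\delta_0).$$
Define
$$w(\tau)=\zeta_\tau([0,\bar q)),\qquad e(\tau)=\int_{[0,\bar q)}q\,d\zeta_\tau.$$
By compactness, there exist $a,\gamma_0>0$ such that
$$e(\tau)\le a,\quad w(\tau)\notin[a,1-a]\quad\Longrightarrow\quad\mathscr P(\zeta_\tau)\ge\min\mathscr P+\gamma_0.\tag{5.2}$$
Otherwise some minimizer would equal $\delta_0$ or be supported in $[\bar q,1]$.

Call a trial *flat* if at most one of its levels is below $\bar q$. Call it *regular* if it is flat and $w(\tau)\in[a,1-a]$. A regular trial has $r\ge1$, $\zeta_0=w(\tau)$, $q_0\le e(\tau)/a$ and $q_1\ge\bar q$. For regular trials we always use the Gaussian field with zero covariance at depth $0$.

### 5.2. Averaging over the first level

Given a factor $f$, let $X_r(f)$ be the logarithm of its average in a pure state, and put
$$X_j=\zeta_j^{-1}\log\mathbb E_{j+1}e^{\zeta_jX_{j+1}}.$$
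Here $\mathbb E_{j+1}$ averages the site variables at depth $j+1$. Define
$$\mathcal N(f)=\mathbb E_1e^{\zeta_0X_1(f)},\qquad\text{so that}\qquad\varphi(f)=\zeta_0^{-1}\mathbb E\log\mathcal N(f).$$
The quantity $\mathcal N(f)$ depends on the root variables. It is monotone, homogeneous of degree $\zeta_0$, and multiplicative over disjoint sets of sites.

For functions of the pure state, Minkowski's inequality with exponents $\zeta_j/\zeta_0\ge1$ gives
$$f^{\zeta_0}\le\sum_cg_c^{\zeta_0}\quad\Longrightarrow\quad\mathcal N(f)\le\sum_c\mathcal N(g_c).\tag{5.3}$$
In particular, $\mathcal N$ is subadditive.

Attaching a factor $F$ produces a new trial site on the same cascade [14, Section 7.2]. Its path has transition densities $e^{\zeta_j(X_{j+1}-X_j)}$, computed from $\sum_\varsigma F$. The disorder of $F$ is part of its root variable. For such sites, $\mathcal N(f)$ equals
$$\mathcal N\Big(\sum_{\boldsymbol\varsigma}f(\boldsymbol\varsigma)\prod_iF_i(\varsigma_i)\Big)\Big/\prod_i\mathcal N\Big(\sum_\varsigma F_i(\varsigma)\Big).\tag{5.4}$$

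A *bare* site is one obtained by attaching $e^{\varsigma h}$. It has no root randomness. For blocks $B,B'$ of bare sites that share exactly one site, put
$$u=\varphi(B),\qquad J=\varphi(BB')-2u.$$

**Lemma 5.2 (Blocks repel).** *There exist $s$, $b$ and $c_0>0$ such that, for every regular trial,*
$$J\le-c_0,\qquad\mathbb E_1e^{\zeta_0X_1(B)/2}\le(1-c_0)\mathcal N(B)^{1/2}.$$

*Proof.* Let $h_j$ be the part of the field up to depth $j$. By Jensen's inequality, $X_j(2\cosh h)$ lies between $|h_j|$ and $|h_j|+C$, where $C=\log2+\xi'(1)/2$.

*The sign of $J$.* First take $b=0$. Let $\Phi_n$ be the value of $X_0$ for $2\cosh$ of a sum of $n$ independent fields. Let $v$ be its value for $e^h$. By (5.4),
$$J=\Phi_{2s-1}-2\Phi_s+\Phi_1.$$
Subadditivity gives $\Phi_n\le nv+\zeta_0^{-1}\log2$.

For a lower bound, note that $X_1(e^{H}+e^{-H})\ge\max_\pm X_1(e^{\pm H})$. Apply this to a sum $H$ of $s$ fields. Its first increment $z$ is centered Gaussian with variance $s\xi'(q_1)$. Since $e^{\zeta_0|z|}\ge2\cosh(\zeta_0z)-1$,
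$$\Phi_s\ge sv+\zeta_0^{-1}\log\big(2-e^{-a^2s\xi'(\bar q)/2}\big).$$

For $n=1$, the upper bound is uniformly strict. Put $g=(2\cosh\zeta_0h)^{1/\zeta_0}$. By (5.3), $X_0(g)\le v+\zeta_0^{-1}\log2$. Since $\zeta_0\le1-a$, there is $c>0$ with
$$\log g\ge\log2\cosh h+c\,\mathbf 1\{|h|\le1\}.$$
Jensen's inequality gives $X_0(g)\ge\Phi_1+c\,\mathbb P_\circ(|h|\le1)$, where $\mathbb P_\circ$ is the path law of a bare site.

Summation by parts bounds the density of $\mathbb P_\circ$ below by $\exp(-2\max_j|X_j|)$. The event $\{\max_j|h_j|\le1\}$ has Gaussian probability at least that of a Brownian motion staying in $[-1,1]$ until time $\xi'(1)$. Hence $\Phi_1\le v+\zeta_0^{-1}\log2-c_1$ for a uniform $c_1>0$. It follows that $J\le-c_1/2$ for large $s$.

Now fix such an $s$ and take $b>0$. This increases $\mathcal N(B)$, and it increases $\mathcal N(BB')$ by at most $b^a$. At $b=0$ the latter is at least $e^{-(2s-1)C}$. So $J\le-c_1/4$ for small $b$.

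*Fluctuations of a block.* Given $h_1=z$, the mean spin of a bare site is the derivative of the convex even function $X_1(2\cosh h)$. For $z>0$ it is at least $1-C/z$.

Let $P$ be the probability that the $s$ spins agree, given their first increments. Jensen's inequality, used in both directions, gives
$$(1-P)\log b\le X_1(B)\le\log(b+(1-b)P).$$
Thus $X_1(B)$ is near $0$ if all increments are large and positive. It is near $\log b$ if two of them are large with opposite signs. Both events have probability bounded below, because $q_1\ge\bar q$ and the density of an increment is at least a constant times its Gaussian density. So the variable $X_1(B)\in[\log b,0]$ is uniformly nonconstant, which proves the second assertion. ∎

Fix these $s$ and $b$. Then $\vartheta:=1-e^{\zeta_0J}$ stays in a compact subset of $(0,1)$.

**Lemma 5.3 (Colors add).** *Let the trial be regular, and let $g$ be a factor that shares only the site $\varsigma$ with $\psi$. Suppose that every color has at least $L/2$ blocks of bare sites not containing $\varsigma$. Then*
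$$\big(1-Q(1-c_0)^L\big)\sum_c\mathcal N(gf_c)\le\mathcal N(g\psi)\le\sum_c\mathcal N(gf_c).$$

*Proof.* The upper bound is subadditivity. Put $Y_c=e^{\zeta_0X_1(gf_c)}$. By monotonicity,
$$\mathcal N(g\psi)\ge\mathbb E_1\max_cY_c\ge\sum_c\mathbb E_1Y_c-\sum_{c<c'}\mathbb E_1\sqrt{Y_cY_{c'}}.$$
At least $L$ bare blocks occur in exactly one of $Y_c,Y_{c'}$, as independent factors. Apply Lemma 5.2 to these and Cauchy–Schwarz to the rest. This gives
$$\mathbb E_1\sqrt{Y_cY_{c'}}\le(1-c_0)^L(\mathbb E_1Y_c\,\mathbb E_1Y_{c'})^{1/2},$$
and summing over pairs finishes the proof. ∎

From now on, constants may depend on $p,\beta,s,b,Q,\Lambda$. Dependence on $L$ is shown by a subscript. The symbol $o_L(1)$ tends to zero as $L\to\infty$, uniformly over regular trials.

## 6. The interpolation bound

**Proposition 6.1.** *For every trial, $\bar F\le S_0-\mathsf C+O(\rho)$. For every regular trial,*
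$$\bar F\le S_0-\mathsf C+\lambda_2\Big[Lu+\frac{J\Lambda}2+|J|\sqrt{\Lambda\log Q}+\frac{\log Q}a+o_L(1)\Big]+O(t^2+q_0).$$

*Proof.* Apply the Franz–Leone interpolation to the $p$-spin clauses only, keeping the clauses $\psi$ in place. Its error term is a combination, with positive coefficients, of averages of
$$x^p-pxy^{p-1}+(p-1)y^p\ge0,$$
where $x$ and $y$ are multioverlaps of the system and the trial. The other clauses affect only the measure in these averages. Therefore
$$F_N\le\frac1N\mathbb E\log\sum_\alpha V_\alpha\sum_\sigma\prod_{i\le N}A_i^\alpha(\sigma_i)\prod_{n\le M}\psi_n(\sigma)-\mathsf C,\tag{6.1}$$
where $M\sim\operatorname{Pois}(\lambda_2N)$. Since $\psi\le Q$, the first assertion follows.

For a regular trial, replace the factors $A_i$ by Gaussian fields. The first term of (6.1) becomes
$$S_0+\frac1{N\zeta_0}\mathbb E\log\mathcal N\Big(\prod_n\psi_n\Big)+O(t^2+q_0),$$
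with all sites bare. Expand the product over color assignments $\mathbf c\in\{1,\dots,Q\}^M$, and let $f_{\mathbf c}$ be the product of the selected blocks. By subadditivity,
$$\zeta_0^{-1}\log\mathcal N\Big(\prod_n\psi_n\Big)\le\frac{M\log Q}a+\max_{\mathbf c}\zeta_0^{-1}\log\mathcal N(f_{\mathbf c}).$$

Consider the hypergraph formed by the blocks of all colors. Call a component *bad* unless it is a single block with distinct sites, or two such blocks sharing exactly one site. Bad components contain on average $O(\rho^3N)+o(N)$ blocks, and $\rho^3=O(\lambda_2\rho)$ by (2.2). Let $Y_{\mathbf c}$ count the sites that carry exactly two inputs of selected blocks. By multiplicativity, uniformly in $\mathbf c$,
$$\zeta_0^{-1}\log\mathcal N(f_{\mathbf c})=MLu+JY_{\mathbf c}+O(\text{number of blocks in bad components}).$$

For fixed $M$ and $\mathbf c$, the $sLM$ selected inputs are independent and uniform. The numbers of them at the sites are independent Poisson variables conditioned on their sum, an event of probability at least $c/\sqrt N$ when $M=O(N)$. Put $\pi=\mathbb P(\operatorname{Pois}(sLM/N)=2)$. The binomial lower tail gives
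$$\mathbb P(Y_{\mathbf c}\le N\pi-y)\le C\sqrt N\,e^{-y^2/(2N\pi)}.$$
By a union bound, with probability tending to one,
$$\min_{\mathbf c}Y_{\mathbf c}\ge N\pi-\sqrt{2N\pi M\log Q}-o(N).$$
Finally, $M/N\to\lambda_2$ and $\pi\to\frac12\lambda_2\Lambda e^{-\rho/Q}$. Since $J<0$, the second assertion follows. ∎

## 7. The cavity functional of a regular trial

### 7.1. Rewriting the functional

Call the original sites *generation $0$*. A site of generation $i+1$ is obtained by attaching $\Psi$, where the factor $A$ reads sites of generation $0$ and the clauses $\psi$ read sites of generation $i$.

Define
$$S_k=\varphi\Big(\sum_\varsigma A(\varsigma)\psi_1(\varsigma)\cdots\psi_k(\varsigma)\Big),$$
with the other inputs of the $\psi_a$ of generation $1$. Let $W$ be $\varphi(\psi)$ with all inputs of generation $2$. With $\pi_k=e^{-\rho}\rho^k/k!$, put
$$\widetilde{\mathcal P}=\sum_k\pi_kS_k-\rho\sum_k\pi_k(S_{k+1}-S_k)+\lambda_2W-\mathsf C.$$
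This is a bounded, continuous, affine functional of the spin law. To see this, truncate the Poisson counts and approximate the logarithms by polynomials.

Suppose that $G\in\mathcal S$ satisfies the cavity equations. Then the generation of a site is irrelevant, so $W=\varphi(\psi)$. Replacing one input of $\psi$ by a cavity site gives $\varphi(\psi)=\sum_k\pi_k(S_{k+1}-S_k)$. By (3.1),
$$\widetilde{\mathcal P}(G)=\mathcal P(G).\tag{7.1}$$

For a trial, let $\Delta_k=S_k-S_0-k(S_1-S_0)$. Since $\psi_a(\varsigma)/\psi_a(+1)\in[b,1/b]$, additivity gives $|\Delta_k|\le Ck$, uniformly in $L$ and $t$. Expanding the Poisson weights and using (2.2),
$$\widetilde{\mathcal P}=S_0-\mathsf C+\lambda_2\Big[W-\frac{Q^2\Lambda}2\Delta_2+O(\rho)\Big].\tag{7.2}$$
Since $\psi\ge b^L$, every trial satisfies
$$\widetilde{\mathcal P}\ge S_0-\mathsf C-O(\rho).\tag{7.3}$$

### 7.2. The effective model of colors

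Let $e_Q$ be the expected maximum of $Q$ independent standard Gaussians.

**Proposition 7.1.** *Fix $Q$ and $e'<e_Q$. For every sufficiently large $\Lambda$, all regular trials satisfy*
$$\widetilde{\mathcal P}\ge S_0-\mathsf C+\lambda_2\Big[Lu+\frac{J\Lambda}2+e'|J|\sqrt\Lambda-o_L(1)\Big]-O_L(t^2+q_0).$$

*Proof.* By Lemma 5.1, we may replace every factor $A$ in $W$ and $\Delta_2$ by a Gaussian field, at the cost of the last error term. A site of generation $1$ or $2$ is then bare with probability $e^{-\rho}$.

*One neighboring clause.* Let $\varsigma$ be bare, and let the other inputs of $\psi_1(\varsigma)$ have generation $1$. Define the root-level random variable
$$x=\frac{\mathcal N(f_1)}{\sum_c\mathcal N(f_c)}\in[0,1].$$
With probability $1-o_L(1)$, the block containing $\varsigma$ is bare and Lemma 5.3 applies.

Let $B$ be another bare block through $\varsigma$. On this event,
$$\mathcal N(Bf_1)=e^{\zeta_0(u+J)}\mathcal N(f_1),\qquad\mathcal N(Bf_c)=e^{\zeta_0u}\mathcal N(f_c)\quad(c\ne1).$$
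Let $\psi_2$ and $x'$ be independent copies of $\psi_1$ and $x$ at the same site $\varsigma$. Apply Lemma 5.3 to $\psi_1$, and then to $\psi_1$ and $\psi_2$ in succession. This gives
$$\log\frac{\mathcal N(B\psi_1)}{\mathcal N(\psi_1)}=\zeta_0u+\log(1-\vartheta x)+o_L(1),\tag{7.4}$$
$$\log\frac{\mathcal N(\psi_1\psi_2)}{\mathcal N(\psi_1)\mathcal N(\psi_2)}=\log(1-\vartheta xx')+o_L(1).\tag{7.5}$$
Both left sides are bounded in terms of $b$, so these relations hold in $L^1$. By (5.4), the expectation of the left side of (7.5) is $\zeta_0\Delta_2$.

*The term $W$.* By monotonicity,
$$\zeta_0W\ge\mathbb E\max_c\sum_{j\le L}\log\mathcal N(B_{c,j}),$$
with sites of generation $2$. The summands are independent, and there are three cases.

- A bare block contributes exactly $\zeta_0u$.
- With probability $s\rho e^{-s\rho}$, the sites of the block receive exactly one clause $\psi$ in total. The block then contributes (7.4).
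- The remaining case has probability $O(\rho^2)$ and a bounded contribution.

Since $sL\rho=Q\Lambda$, Poisson approximation gives
$$\zeta_0W\ge\zeta_0Lu+\mathbb E\max_cT_c-o_L(1),$$
where the $T_c$ are independent copies of $\sum_{i\le\operatorname{Pois}(Q\Lambda)}\log(1-\vartheta x_i)$.

*A bound valid for every law of $x$.* Put $m_k=Q\,\mathbb Ex^k$. Expanding the logarithms gives
$$\mathbb ET_1-\frac{Q^2\Lambda}2\mathbb E\log(1-\vartheta xx')=\frac\Lambda2\log(1-\vartheta)+\frac\Lambda2\sum_{k\ge1}\frac{\vartheta^k}k(1-m_k)^2.$$
The first term on the right is $\zeta_0J\Lambda/2$. By (7.2), it remains to show that
$$\mathbb E\max_c(T_c-\mathbb ET_c)+\frac\Lambda2\sum_k\frac{\vartheta^k}k(1-m_k)^2\ge e'|\log(1-\vartheta)|\sqrt\Lambda.\tag{7.6}$$

Both terms on the left are nonnegative. If $|1-m_1|$ or $|1-m_2|$ exceeds $\Lambda^{-1/8}$, the second term is at least $\vartheta^2\Lambda^{3/4}/4$. Then (7.6) holds for large $\Lambda$.

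Otherwise $Q\,\mathbb Ex(1-x)\le2\Lambda^{-1/8}$. Since
$$\log^2(1-\vartheta x)=x\log^2(1-\vartheta)+O(x(1-x)),$$
we get $\operatorname{Var}T_c=\Lambda(\log^2(1-\vartheta)+o(1))$ as $\Lambda\to\infty$. The jumps of $T_c$ are uniformly bounded. The central limit theorem and the variance bound show that the first term is $(e_Q+o(1))|\log(1-\vartheta)|\sqrt\Lambda$, uniformly in $\vartheta$ and the law of $x$. This proves (7.6). ∎

## 8. Proof of Theorem 2.1

*Choice of parameters.* The constants $\bar q,a,\gamma_0,s,b,c_0$ have been fixed. Since $e_Q\sim\sqrt{2\log Q}$, we can choose $Q$ and $e'$ with $\sqrt{\log Q}<e'<e_Q$. Take $\Lambda$ large enough for Proposition 7.1 and for
$$c_0(e'-\sqrt{\log Q})\sqrt\Lambda\ge a^{-1}\log Q+2.$$
Propositions 6.1 and 7.1 then show, for large $L$, that every regular trial satisfies
$$\widetilde{\mathcal P}(\tau)\ge\bar F+\lambda_2-O_L(t^2+e(\tau)).\tag{8.1}$$

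For an arbitrary trial, combine (5.1), (7.3) and the first part of Proposition 6.1, the last optimized over trials. For large $L$ and small $t$ this gives
$$\widetilde{\mathcal P}(\tau)\ge\bar F+\mathscr P(\zeta_\tau)-\min\mathscr P-\gamma_0/4.\tag{8.2}$$
Fix a large $L$ and then a small $t$, so that Proposition 4.1 also applies. By (5.2), (8.1) and (8.2), there exist $\gamma,\eta>0$ such that
$$\widetilde{\mathcal P}(\tau)\ge\bar F+\gamma\quad\text{for every flat trial with }e(\tau)\le\eta.\tag{8.3}$$

*Part (b).* For existence, take the laws $G_\epsilon$ of [14, Theorem 3.1] for the model with REM strength $\epsilon$. They satisfy the Ghirlanda–Guerra identities and the perturbed cavity equations and lower bound. They lie in $\mathcal S$ by [14, Theorem 4.2 and Proposition 4.3]. The REM part of the cavity field has mean size $O(\sqrt\epsilon)$, and it changes the functional and the free energy by $O(\sqrt\epsilon)$. Hence every limit point as $\epsilon\downarrow0$ is an equilibrium law in $\mathcal S$.

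Now let $G\in\mathcal S$ be any equilibrium law, and write it as a limit of mixtures of trials. Proposition 4.1 gives the gap. Therefore $e(\tau)\to0$ in probability under the mixing measures. By (7.1), the averages of $\widetilde{\mathcal P}(\tau)$ converge to $\mathcal P(G)\le\bar F$.

By (5.2) and (8.2), the event $w(\tau)\notin[a,1-a]$ has limiting probability at most $1/4$. The averages of $w(\tau)$ converge to $\zeta(\{0\})$, which therefore lies in $(0,1)$. If all the trials were flat, (8.3) and the boundedness of $\widetilde{\mathcal P}$ would give $\mathcal P(G)\ge\bar F+\gamma$, a contradiction.

*Part (a).* Suppose that an equilibrium law is reproducible. By Section 2.2 it belongs to $\mathcal S$, so part (b) applies. Once $\delta<2\bar q$, the bin containing $0$ contains no other point of $\operatorname{supp}\zeta$. The trials associated with the cut are then flat, which contradicts part (b). ∎

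## 9. Reproducibility for biased clauses

We now prove Theorem 2.2. If every clause is a sum of one-spin functions, the cavity magnetization does not depend on the state, and the overlap is constant. So assume that the support of $\theta$ contains a clause not of this form, and that $\zeta$ is not a point mass. Fix a sequence of cuts with $\delta\to0$.

### 9.1. The induction of [14]

We use the notation of [14, Sections 6 and 9], writing $j$ for the retained depth.

- $\mu_k^j$ is the law of the shape $T$ of $k$ replicas in the cascade rooted at depth $j$, and $q(T)$ is its overlap matrix.
- $F_T^{j,H}$ is the product of a multiaffine function $H$ over the leaves of $T$, averaged over the site variables after depth $j$. For $H=(1+\sigma)/2$ it is written $F_T^j$.
- $\Pi_j$ centers in the state variables after depth $j$, and $\mathsf P_T$ averages those off the first replica's path.
- $\|\cdot\|_j$ is the covariance norm. It is bounded by the supremum norm. It is contracted by $\Pi_j$, by $\mathsf P_T$, and by averaging out a site.

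Call a positive factor $A$ *admissible* if the conclusion of [14, Proposition 8.1] holds for $A_1=A_2=A$ and all $z_1,z_2>0$. Explicitly, attach two factors with values $1$ at $\varsigma=-1$ and $z_iA$ at $\varsigma=+1$. The requirement is that the conditional covariance $C_j$ of their magnetizations, given the path up to depth $j$, tends to zero in $L^2$, uniformly in $j<r$.

The REM perturbation is used in [14] only to prove admissibility. The rest of that argument establishes the following two implications, using only the Ghirlanda–Guerra identities.

**(I)** (Propositions 8.3 and 9.1, and Lemma 9.2.) *If $\|H\|_\infty=y<1/4$ and $1+2H$ is admissible, then*
$$\limsup_{\delta\to0}\sup_j\Big\|\sum_{n\le k}(-1)^{n-1}\sum_T\mu_n^j(T)\mathsf P_T\Pi_jF_T^{j,H}\Big\|_j\le\frac{y^{k+1}}{1-y}.$$

**(II)** (Lemmas 6.5 and 6.7, the second part of Proposition 10.2, and Proposition 12.1.) *The law $G$ is reproducible if, for every $k\ge2$ and every continuous permutation-invariant function $g$ of the overlap matrix,*
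$$\sup_j\Big\|\sum_T\mu_k^j(T)g(q(T))\mathsf P_T\Pi_jF_T^j\Big\|_j\longrightarrow0.\tag{9.1}$$

### 9.2. Analytic continuation from the clauses of the model

A *gadget* is a finite tree of sites and clauses from the support of $\theta$. It has a root site and some leaves designated as inputs. Summing over its other spins gives a factor $F(\varsigma;\sigma_1,\dots,\sigma_d)$.

A *tree factor* is a positive factor obtained in the same way from a tree with arbitrary nonnegative $2\times2$ matrices on its edges, whose root is a leaf.

**Lemma 9.1.** *Let $\Phi$ be real analytic on the positive factors with a root and $d$ inputs, and invariant under scaling. If $\Phi$ vanishes on all gadgets, it vanishes on all tree factors.*

*Proof.* Hang $n$ copies of a biased clause from a summed site of a gadget. Up to scaling, this gives one value of that spin the weight $z=z_0^n$, where $0<z_0<1$. The resulting factor is affine in $z$ and remains positive at $z=0$. So $\Phi$ is analytic near $[0,\infty)$ as a function of $z$, and its zeros accumulate at $0$. It therefore vanishes for all $z$. Treating the sites in turn, we may put arbitrary fields on all summed sites and, by continuity, pin any of them.

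Pinning $K-2$ inputs of a nonadditive clause suitably gives a positive invertible matrix $M$. Let $E_1,E_2,E_3$ be positive diagonal matrices. The cross ratio $X_{++}X_{--}/(X_{+-}X_{-+})$ of $X=ME_2M$ differs from $1$ and tends to $1$ as $E_2$ degenerates. It therefore ranges over an interval. A positive matrix is determined by its cross ratio up to multiplication by diagonal matrices on both sides. Hence the products $ME_1ME_2ME_3M$ contain an open set.

Replace each edge of a given tree by such a path. Then $\Phi$ vanishes for an open set of edge matrices. By analyticity it vanishes for all positive ones, and by continuity on all tree factors. ∎

Let $\mathcal A$ be the smallest class that contains $1+y\sigma$ for $|y|\le1$ and is closed under two operations: products on disjoint inputs, and $A\mapsto1+zA$ for $z>0$.

For $A\in\mathcal A$, the pair $(F(-1;\cdot),F(+1;\cdot))=(1,A)$ is produced by a tree. Products correspond to merging roots. The second operation corresponds to a new edge with matrix $\left(\begin{smallmatrix}1&0\\1&z\end{smallmatrix}\right)$. A final diagonal edge makes the root a leaf and gives $(1,zA)$.

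**Lemma 9.2.** *Every positive $A\in\mathcal A$ is admissible.*

*Proof.* Choose a depth $j<r$ at each cut. Let $E$ be the event that all six overlaps of four replicas lie in $I_j$. After attaching factors $F_1,F_2$, define
$$\Phi(F_1,F_2)=\frac{\mathbb E\big\langle\mathbf 1_E\,(\varsigma_1^1\varsigma_2^1\varsigma_1^2\varsigma_2^2-2\varsigma_1^1\varsigma_2^1\varsigma_1^2\varsigma_2^3+\varsigma_1^1\varsigma_2^2\varsigma_1^3\varsigma_2^4)\big\rangle_{F_1,F_2}}{\mathbb E\langle\mathbf 1_E\rangle}.$$
Let $Z$ be the same ratio without the spins, so that $|\Phi|\le4Z$.

For fixed factors, the barycenter replacement and the change of density in [14, proofs of Propositions 7.1 and 7.2] give
$$Z=1+O(\sqrt\delta),\qquad\Phi=\widetilde{\mathbb E}\,C_j^2+O(\sqrt\delta).\tag{9.2}$$
Here $\widetilde{\mathbb E}$ is the reweighted path law. Its density is bounded above and below independently of the cut. It therefore suffices to prove that $\Phi\to0$ for tree factors.

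Generate a random gadget by iterating the cavity construction to a fixed depth, replacing each new input with probability $1/2$. For two independent such gadgets, the cavity equations show that the average of $\Phi$ is
$$\mathbb E\big[(R_{12}-R_{13})(R_{12}-R_{24})\mid E\big]\le\delta^2,$$
and that the average of $Z$ is $1$. By (9.2), the nonnegative variable $\Phi+4Z$ has pointwise lower limit at least $4$. Its mean is at most $4+\delta^2$. So it converges to $4$ in $L^1$, and $\Phi\to0$ in probability.

For fixed numbers of inputs, $\Phi$ extends holomorphically to factors whose entries have arguments in $(-\pi/4,\pi/4)$. It is locally bounded there, uniformly in the cut, because the reweighting is locally bounded. By Montel's theorem, every subsequence has a further subsequence with a holomorphic limit.

Any pair of gadgets lies in the support of the random pair once the depth is large enough. So the limit vanishes on all pairs of gadgets. By Lemma 9.1, applied to each argument in turn, it vanishes on all pairs of tree factors. ∎

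### 9.3. Tree factors distinguish ultrametric shapes

For $k$ profiles, let $W_k(A)$ be the average over the input sites of $\prod_{\ell\le k}A(m^\ell)$. This is a polynomial in the multioverlaps.

**Lemma 9.3.** *The linear span of $\{W_k(A):A\in\mathcal A\}$ contains an algebra $\mathcal W_k$ of polynomials in the pair overlaps alone. This algebra is dense in the continuous permutation-invariant functions of ultrametric overlap matrices.*

*Proof.* The span is an algebra and contains the constants. For $k=2$ it contains $R_{12}$, the coefficient of $y^2$ in $W_2(1+y\sigma)$. Let $\mathcal W_2$ be the polynomials in $R_{12}$.

The coefficient of $z^n$ in $W_k(1+zA)$ is the sum of $W_n(A)$ over all sets of $n$ replicas. So we may let $\mathcal W_k$ be generated by the constants and the sums $\sum_{|S|=n}g(R|_S)$, where $g\in\mathcal W_n$ and $2\le n<k$.

By induction, these sums determine how many proper submatrices there are of each isomorphism type. These counts determine the matrix up to permutation, as follows. The pairs give its smallest entry $q$. The classes of the relation $R_{\ell\ell'}>q$ are proper subsets. A subset lies in one class exactly when all its entries exceed $q$. The largest such subsets are classes. Subtracting the contributions of their subsets and repeating finds all classes with at least two elements. The remaining replicas are singletons. The Stone–Weierstrass theorem finishes the proof. ∎

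*Proof of Theorem 2.2.* Fix $A'\in\mathcal A$ and put $A=\frac{1+\sigma_0}2A'$, where site $0$ is not an input of $A'$. By Lemma 9.2, implication (I) applies to $H=iyA$ for $i=0,\dots,k$ and small $y>0$. Take the $k$th difference in $i$ and divide by $y^k$. The remainder is $O(y)$, so letting $y\downarrow0$ after $\delta\to0$ gives
$$\sup_j\Big\|\sum_T\mu_k^j(T)\mathsf P_T\Pi_jF_T^{j,A}\Big\|_j\longrightarrow0.$$

Averaging out the input sites of $A'$ replaces $F_T^{j,A}$ by $F_T^jW_k(A')$, with $W_k$ evaluated at the barycenters. By linearity, $W_k(A')$ can be replaced by any $g\in\mathcal W_k$. The scalar products of the barycenters are within $\delta$ of $q(T)$, so (9.1) holds for these $g$. By Lemma 9.3 it holds for every continuous invariant $g$, and (II) completes the proof. ∎
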